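# A logarithmic bound on the amortized number of neighbor changes in the search region of tricriteria optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box algorithms for tricriteria optimization describe the search region of $N$ known nondominated points by $2N+1$ boxes, each with at most three neighbors. Although this description has linear size, inserting the points one at a time may create $\Theta(N^2)$ boxes. We ask how often the neighbors change if a box that is merely shrunk keeps its identity. We prove that the answer is $\Theta(N\log N)$ in the worst case. The upper bound holds for every insertion order, even if new points dominate old ones. It leads to a deterministic online algorithm that maintains the boxes, their neighbors and the exact volume of the search region in $O(\log^2N)$ amortized time per point. The published update bounds for this volume, or equivalently for the hypervolume indicator, are polynomial in $N$. As a consequence, the possibly quadratically many boxes of a problem with four criteria form only $O(N\log N)$ planar staircases, and their number and the volume of their union can be computed in $O(N\log^2N)$ time.

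## 1 Introduction

Many methods for discrete multicriteria optimization alternate between solving a scalarized problem in a box and updating a list of boxes. For three criteria, Dächert and Klamroth (2015) showed that linearly many scalarized problems suffice. Their update, the $v$-split, is governed by a neighbor relation between the boxes. A new point may lie in many boxes, but at most three of them are replaced by more than one box. The others disappear or are shortened in a single component.

This bounds the number of boxes present at any time, but not the amount of change. The same boxes can be shortened again and again, and one insertion can give new neighbors to linearly many boxes. We therefore ask how much the neighbor structure changes during a whole sequence of insertions. We show that it changes only logarithmically per point on average, and that the remaining changes can be carried out in bulk.

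### 1.1 Terminology and Definitions

For vectors, $z<w$ and $z\leqq w$ mean strict and weak inequality in every component. All criteria are minimized. Points $z^1,\dots,z^N\in(0,M)^3$ arrive in this order, and $z^s$ is inserted in iteration $s$.

**Assumption 1.1.**

1. No two of the points agree in any component.
2. No point is dominated by an earlier one.

A point may dominate earlier points, which are then discarded. For the computation of volumes, the assumption is removed in Section 4.

Let $P$ be the current set of mutually nondominated points. A vector $w\in(0,M]^3$ is *free* if there is no $p\in P$ with $p<w$. The maximal free vectors are the *upper bounds*. The *search region* consists of all $z\in[0,M)^3$ for which there is no $p\in P$ with $p\leqq z$. Its non-redundant decomposition consists of the boxes $\{z\in[0,M)^3:z<u\}$, one for each upper bound $u$. We identify a box with its upper bound. The *hypervolume* of $P$ is $M^3$ minus the volume of the search region. The same terms are used for four criteria.

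Throughout, $\{i,j,k\}=\{1,2,3\}$, and $[x,y,z]$ denotes the vector whose components $i,j,k$ are $x,y,z$, respectively. We write $\log$ for $\log_2$. Comparisons and arithmetic operations take unit time.

### 1.2 Literature Review

Klamroth et al. (2015) study upper bounds for any number of criteria by means of their defining points, and we use their dummy points. Dächert et al. (2017) extend the neighbor relation to any number of criteria. These methods, like the $v$-split, process every box that contains the new point. They therefore take quadratic total time in the worst case, already for three criteria (Example 2.7). The parent relation used below is the known Schnyder wood of an orthogonal surface, see Miller (2002) and Felsner and Zickfeld (2008).

The closest analogue of our question concerns Voronoi diagrams. Aronov et al. (2018) obtain $O(\log N)$ amortized structural changes for sites in convex position that are inserted in cyclic order. Allen et al. (2017) obtain $O(\sqrt N)$ for arbitrary sites and show that this is tight for the underlying operation on planar graphs. We are not aware of an earlier study of this question for search regions.

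The hypervolume of a given set in three dimensions can be computed in optimal time $\Theta(N\log N)$ (Beume et al., 2009), but this requires sorting all points in advance. Lacour et al. (2017) compute hypervolumes from upper bounds, and Guerreiro and Fonseca (2018) update the three-dimensional hypervolume in linear time. Up to logarithmic factors, the methods of Chan (2003, 2020) take $\sqrt N$ time per insertion, and $N^{2/3}$ time per update if arbitrary deletions are allowed. Dallant and Iacono (2022) give an $\Omega(\sqrt N)$ lower bound for the worst-case time of an insertion. They state it also for amortized time, and we return to this in Remark 4.4. In four dimensions, the best published bound known to us is $N^{4/3}$ up to logarithmic factors (Chan, 2013), see also the overview in Emmerich (2026).

### 1.3 Goals and Outline

Section 2 describes the decomposition by sorted lists of points. An insertion moves contiguous pieces of these lists, and apart from three pairs, neighbors change only at the ends of the pieces. In Section 3 we show that at most $18N\log N+51N$ new pairs of neighbors arise in total, and that $\Omega(N\log N)$ can arise. Section 4 presents the online algorithm, and Section 5 applies it to four criteria. The proofs use no earlier results except standard facts about search trees.

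## 2 Description of the search region by sorted lists

### 2.1 Parents, children and neighbors

Let $d^i$ be the *dummy point* with $d^i_i=M$ and $d^i_j=d^i_k=0$, and let $\bar P:=P\cup\{d^1,d^2,d^3\}$. A point of $\bar P$ is determined by any one of its positive components.

**Definition 2.1 (Parents and children).** For $a\in P$, the *$i$-parent* $\pi_i(a)$ is the point with the smallest $i$-th component among all $b\in\bar P$ with $b_j<a_j$ and $b_k<a_k$. We set
$$e_i(a):=[\pi_i(a)_i,\,a_j,\,a_k].$$
A *face* is a pair $(b,i)$ with $b\in P\cup\{d^i\}$. Its set of *children* is $C_i(b):=\{a\in P:\pi_i(a)=b\}$.

The parent exists because $d^i$ is a candidate. Since $a$ is nondominated in $P$, we have $\pi_i(a)_i>a_i$. For $b\in\bar P$ with $b_j<a_j$ and $b_k<a_k$, the definition gives
$$b=\pi_i(a)\iff[b_i,a_j,a_k]\text{ is free}.\tag{1}$$
We also set $\pi_j(d^i):=d^j$ for $j\ne i$, but dummy points are never counted as children.

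**Lemma 2.2 (Boxes of a face).** *Let $(b,i)$ be a face. Its children can be numbered $a^1,\dots,a^r$ such that, with $a^0:=\pi_k(b)$ and $a^{r+1}:=\pi_j(b)$,*
$$a^0_j\le b_j<a^1_j<\dots<a^{r+1}_j,\qquad a^0_k>\dots>a^r_k>b_k\ge a^{r+1}_k.\tag{2}$$
*The upper bounds with $i$-th component $b_i$ are exactly*
$$u^l:=[b_i,\,a^{l+1}_j,\,a^l_k],\qquad l=0,\dots,r.$$
*A vector $w$ with $w_i=b_i$, $w_j>b_j$ and $w_k>b_k$ is free if and only if $w\leqq u^l$ for some $l$.*

*Proof.* Project $A:=\{c\in\bar P:c_i<b_i\}$ onto the components $j,k$. A vector $w$ with $w_i=b_i$ is free if and only if no point of $A$ lies strictly below it in this projection. By (1), the children are the minimal points $c$ of the projection that satisfy $c_j>b_j$ and $c_k>b_k$. Among the points $c\in A$ with $c_j\le b_j$, the point $a^0$ has the smallest $k$-th component. The symmetric statement holds for $a^{r+1}$. This gives (2).

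Let $w_i=b_i$, $w_j>b_j$ and $w_k>b_k$. If some point of $A$ lies strictly below $w$, choose a minimal such point $c$. Either $c$ is a child, or $c_j\le b_j$ and then $a^0<w$, or $c_k\le b_k$ and then $a^{r+1}<w$. Hence $w$ is free if and only if none of $a^0,\dots,a^{r+1}$ lies strictly below it. By (2), this means that $w\leqq u^l$ for some $l$.

Increasing component $i$, $j$ or $k$ of $u^l$ either leaves $(0,M]^3$ or puts $b$, $a^{l+1}$ or $a^l$, respectively, strictly below it. So $u^l$ is an upper bound. Conversely, an upper bound $u$ with $u_i=b_i$ satisfies $u_j>b_j$ and $u_k>b_k$. This is clear for $b=d^i$, and otherwise it holds because $u_i$ cannot be increased. Thus $u$ is one of the $u^l$. ∎

From now on, $C_i(b)$ is regarded as a list sorted as in (2). For fixed $i$, every upper bound belongs to exactly one face $(b,i)$. There are $|P|+1$ such faces, with $|P|$ children in total. This recovers the known number $2|P|+1$ of boxes.

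**Definition 2.3 (Neighbors).** In Lemma 2.2, the boxes $u^{l-1}$ and $u^l$, $1\le l\le r$, are *neighbors*. We say that they are *joined by* $(a^l,i)$.

This is the relation of Dächert and Klamroth (2015), in whose terms $u^{l-1}$ is the neighbor of $u^l$ with respect to $j$. Since an upper bound is determined by any two of its components, the boxes $u,\tilde u$ joined by $(a,i)$ are characterized by
$$u_i=\tilde u_i=\pi_i(a)_i,\qquad u_j=a_j,\qquad \tilde u_k=a_k.\tag{3}$$

### 2.2 Inserting a point

Fix an iteration $s$. Let $q:=z^s$ and $D=D_s:=\{a\in P:q<a\}$. Primes refer to the state after the insertion, so that $P'=(P\setminus D)\cup\{q\}$. Unprimed symbols and the word "free" refer to the state before it. Every point is discarded at most once, so $\sum_s|D_s|\le N$.

Let $a\in P\setminus D$. If $q<e_i(a)$, then $\pi'_i(a)=q$. Otherwise $\pi_i(a)\notin D$ and the parent does not change. Hence
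$$C'_i(q)=\{a\in P\setminus D:\ q<e_i(a)\}.\tag{4}$$

**Definition 2.4 (Runs and donors).** A *run* is a maximal nonempty set of consecutive elements of an old list $C_i(b)$ that all belong to $C'_i(q)$. A face whose list contains a run is a *donor*. We denote the numbers of runs and donors in iteration $s$ by $\rho_s$ and $\delta_s$.

By (2), the elements $a$ of an old list with $q<e_i(a)$ form an interval. Only points of $D$ can divide it into several runs, and each point lies in three lists. Therefore
$$\rho_s\le\delta_s+3|D_s|.\tag{5}$$
Consecutive elements $a,a^+$ of a run in $C_i(b)$ remain consecutive in $C'_i(q)$. Indeed, a child of $q$ between them would lie strictly below the free vector $[b_i,a^+_j,a_k]$.

Every box $u'$ of the new decomposition has an *ancestor* in the old one. If $u'$ shares no component with $q$, it is an old box and is its own ancestor. Otherwise $u'_i=q_i$ for exactly one $i$, by Lemma 2.2. Increasing this component as long as the vector stays free gives an old upper bound $u>q$. This is the box whose split produces $u'$, and we take it as the ancestor.

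**Definition 2.5 (New pairs).** A pair of neighbors after iteration $s$ is *new* if their ancestors were not neighbors. The number of new pairs is denoted by $\nu_s$.

**Lemma 2.6.** *We have $(\delta_s-3)/2\le\nu_s\le2\rho_s+3$.*

*Proof.* Consider the pair joined by $(a,i)$ after the insertion, where $a\ne q$. Suppose first that the $i$-parent of $a$ has not changed. Passing to ancestors alters none of the components in (3), so the pair is not new. Suppose next that $a$ lies in a run of $C_i(b)$ between two elements $a^-,a^+$ of the same run. Then the ancestors are $[b_i,a_j,a^-_k]$ and $[b_i,a^+_j,a_k]$, which were neighbors. This leaves at most two pairs per run and the three pairs joined by $(q,i)$, which proves the upper bound.

For the lower bound, let $a\in C'_i(q)$, and suppose that the pair joined by $(a,i)$ is not new. Its ancestors satisfy $u_j=a_j<\tilde u_j$ and $u_k>\tilde u_k=a_k$. Being neighbors, they must agree in component $i$, and they were joined by $(a,i)$. So both have $i$-th component $\pi_i(a)_i$.

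The pairs of two consecutive elements of $C'_i(q)$ have a box in common. If the two elements had different $i$-parents, one of these pairs is therefore new. The three lists of $q$ contain at least $\delta_s-3$ such changes of the old parent, and each list entry takes part in at most two. ∎

**Example 2.7.** Let $N=2n$ and $M=2n+1$, and set
$$z^s=(n+s,\ 2n+1-s,\ s),\qquad z^{n+s}=(s,\ s,\ 2n+1-s),\qquad s=1,\dots,n.$$
These points are mutually nondominated. In each of the last $n$ iterations, $z^1,\dots,z^n$ become 3-children of the new point. More than $n^2$ boxes are thus created in total. However, $z^1,\dots,z^n$ always move as a single run.

## 3 A tight bound on the number of neighbor changes

### 3.1 The donors of one iteration

We show that the donors lie on few paths, along which each point is followed by one of its parents.

Let $(b,i)$ be a donor, and call any $a\in C_i(b)\cap C'_i(q)$ a *witness*. Then
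$$a_i<q_i<b_i,\qquad a_j>\max\{b_j,q_j\},\qquad a_k>\max\{b_k,q_k\}.\tag{6}$$
If $b_j>q_j$ and $b_k>q_k$, then $b\in D$. If $b_j<q_j$ and $b_k<q_k$, then $b=\pi'_i(q)$, because $[b_i,q_j,q_k]\leqq e_i(a)$ is free. At most $3+3|D|$ donors are of these two kinds. We call the other donors *regular* and sort them into the six sets
$$R_{ij}:=\{b\in P:\ (b,i)\text{ is a donor},\ b_j<q_j,\ b_k>q_k\}.$$

**Lemma 3.1 (Interlacing).** *Let $b\in R_{ij}$ and $c:=\pi_j(b)$.*

1. *The point $b$ belongs to $C'_j(q)$. In particular, $(c,j)$ is a donor.*
2. *If $\hat b\in R_{ij}$ and $\hat b_k<b_k$, then $\hat b_k<c_k<b_k$.*

*Proof.* 1. Let $a$ be a witness for $(b,i)$. The vector $[b_i,a_j,b_k]\leqq e_i(a)$ is free, so $c_j\ge a_j>q_j$. Hence $q<e_j(b)$, and (4) applies.

2. The inequality $c_k<b_k$ holds by definition. Both $b$ and $\hat b$ lie in the list $C'_j(q)$, so (2) gives $b_i<\hat b_i$. Now let $a$ be a witness for $(\hat b,i)$. Then
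$$e:=[\hat b_i,a_j,a_k]$$
is free and $a_k>\hat b_k$. As $b_i<\hat b_i$ and $b_j<q_j<a_j$, the freeness of $e$ forces $b_k>a_k$. Moreover, $a_i<q_i<b_i$. Thus $a$ is a candidate for the $j$-parent of $b$, which gives $c_j\le a_j$.

If $c=a$, then $c_k>\hat b_k$ as claimed. Otherwise $c_j<a_j$ and $c_i<b_i<\hat b_i$. The freeness of $e$ then gives $c_k\ge a_k>\hat b_k$. ∎

For each $k$, define a directed graph $G_k$ on the disjoint union $R_{ij}\cup R_{ji}$. It has an arc from $b\in R_{ij}$ to $\pi_j(b)$ whenever $\pi_j(b)\in R_{ji}$, and likewise with $i$ and $j$ exchanged. The vertices of $G_1,G_2,G_3$ correspond one-to-one to the regular donors.

**Corollary 3.2.** *Each $G_k$ is a disjoint union of at most $2+2|D|$ directed paths, where single vertices count as paths.*

*Proof.* For $b,\hat b\in R_{ij}$ with $\hat b_k<b_k$, Lemma 3.1 gives $\pi_j(\hat b)_k<\hat b_k<\pi_j(b)_k$. So $\pi_j$ is injective on $R_{ij}$, and all in- and out-degrees are at most one. Component $k$ decreases along every arc, so there is no cycle.

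It remains to count the vertices without an outgoing arc. Let $b\in R_{ij}$ be any element other than the one with the smallest $k$-th component, and let $c=\pi_j(b)$. By Lemma 3.1, $(c,j)$ is a donor, $c_j>q_j$ and $c_k>q_k$. Hence $c\in D$ or $c\in R_{ji}$. By injectivity, at most $1+|D|$ vertices of $R_{ij}$ have no outgoing arc. The same holds for $R_{ji}$. ∎

### 3.2 The upper bound

By Lemma 3.1, every arc of these paths is redirected to $q$. This is a form of path compression. We use a logarithmic potential of the kind familiar from that setting (see Tarjan and van Leeuwen, 1984), applied to insertion times.

**Theorem 3.3.** *For every sequence of $N$ points satisfying Assumption 1.1,*
$$\sum_{s=1}^N\rho_s\le9N\log N+24N\qquad\text{and}\qquad\sum_{s=1}^N\nu_s\le18N\log N+51N.$$

*Proof.* Let $t(z^s):=s$ and $t(d^i):=0$. For $a\in P$ and each $i$, set
$$\lambda_i(a):=\begin{cases}t(\pi_i(a))-t(a)&\text{if this is positive},\\[2pt] 1/(4N)&\text{otherwise}.\end{cases}$$
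A parent can only be replaced by the newest point. Hence $\lambda_i(a)$ never decreases while $a$ is present, and it stays between $1/(4N)$ and $N$. The increases of $\log\lambda_i(a)$, summed over all points, components and iterations, are therefore at most
$$3N\log(4N^2)=6N\log N+6N.\tag{7}$$

In iteration $s$, let $\alpha(b):=s-t(b)\in[1,N]$ be the age of $b\in P$. Consider an arc from $b$ to $c=\pi_j(b)$. Then $\lambda'_j(b)=\alpha(b)$ and
$$\lambda_j(b)\,\alpha(c)\le\alpha(b)^2/4.$$
Indeed, if $t(c)>t(b)$, the two factors on the left have sum $\alpha(b)$. Otherwise their product is at most $1/4$. It follows that
$$\log\frac{\lambda'_j(b)}{\lambda_j(b)}+\log\frac{\alpha(b)}{\alpha(c)}\ge2.\tag{8}$$

We sum (8) over all arcs of all iterations. An arc from $b\in R_{ij}$ to $c\in R_{ji}$ determines $j$ and $i$, since these are the only components in which $b$ and $c$, respectively, are smaller than $q$. So no pair $(b,j)$ is used twice in one iteration, and the sum of the first terms is bounded by (7).

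The second terms telescope to at most $\log N$ on each path. By Corollary 3.2, there are at most $\sum_s(6+6|D_s|)\le12N$ paths. The total number of arcs is thus at most
$$\tfrac12\,(6N\log N+6N+12N\log N)=9N\log N+3N.$$

Each path has one more vertex than it has arcs, and at most $6N$ donors are not regular. Hence $\sum_s\delta_s\le9N\log N+21N$. The claims follow from (5) and Lemma 2.6. ∎

### 3.3 The lower bound

On the following instances, the update imitates the move-to-root rule for search trees (Allen and Munro, 1978). The donors correspond to the alternations counted by Wilber (1989).

**Theorem 3.4.** *For every $N$ there is a sequence of $N$ mutually nondominated points satisfying Assumption 1.1 with*
$$\sum_{s=1}^N\nu_s\ge\tfrac18N\ln N-O(N).$$

*Proof.* Let $\sigma$ be a uniformly random permutation of $\{1,\dots,N\}$. Set $M=N+1$ and
$$z^s:=(\sigma(s),\ M-\sigma(s),\ M-s).$$
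The first two components show that these points are mutually nondominated. The 2-parent of $z^p$ is the point with the next smaller $\sigma$-value among those inserted after $z^p$, if there is one.

For $p<s$, let $E_{p,s}$ be the event that the sorted list of $\sigma(p),\dots,\sigma(s)$ has four consecutive entries
$$\sigma(g)<\sigma(s)<\sigma(p)<\sigma(g')\qquad\text{with }g<g'.$$
In this event, the 2-parent of $z^p$ changes from $z^g$ to $z^s$ in iteration $s$, so $(z^g,2)$ is a donor.

For fixed $s$, the index $g$ determines $p$. Namely, $\sigma(g')$ is the successor of $\sigma(s)$ among $\sigma(g),\dots,\sigma(s)$, and $p$ is the largest index below $g$ whose value lies between $\sigma(s)$ and $\sigma(g')$. Hence $\delta_s$ is at least the number of events $E_{p,s}$ that occur.

Let $h=s-p+1\ge5$. With probability $(h-3)/(h(h-1))$, the values $\sigma(s),\sigma(p)$ are consecutive in this order and neither is extreme among the $h$ values. Given this, $g<g'$ has probability $1/2$. So $\Pr(E_{p,s})\ge1/(4h)$, and the expectation of $\delta_s$ is at least $\frac14\ln s-O(1)$. By Lemma 2.6, the claimed bound holds in expectation, and hence for some $\sigma$. ∎

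## 4 An algorithm that maintains the search region and its volume

### 4.1 Data structures

We store the lists instead of the boxes. In this section, $j<k$ for each $i$.

Each list $C_i(b)$ is kept in the leaves of a 2–3 tree whose root is labeled $b$. Every point has pointers to its three leaves and its three lists. Every node stores the first and last element below it, a bit telling whether one of its leaves is marked, and the sum
$$\sum(a^+_j-a_j)\,a_k\tag{9}$$
over consecutive leaves $a,a^+$ below it. These data can be computed from the children of the node in constant time. Thus the following operations take $O(\log N)$ time:

- searching by component $j$ or $k$, splitting and concatenating;
- finding $\pi_i(a)$ by walking to the root;
- marking a leaf and finding the next marked leaf;
- evaluating (9) on a sublist.

The box $u^l$ of a face $(b,3)$ is addressed by the leaf $a^l$ if $l\ge1$, and by the face itself if $l=0$. By Lemma 2.2, a constant number of list operations yields its upper bound, its three faces and its neighbors.

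For each $i$, we also keep $P$ in a dynamic two-dimensional range tree on the components $j,k$. Such a tree returns the points with the smallest and the largest $i$-th component in a query rectangle. It supports queries, insertions and deletions in $O(\log^2N)$ amortized time and uses $O(N\log N)$ space (Willard and Lueker, 1985). Minimum queries test whether $q$ is dominated and give its three parents. Repeated maximum queries and deletions give $D$.

### 4.2 Finding the runs

We traverse the new list $C'_i(q)$ using only the old lists.

**Lemma 4.1 (Successor).** *Let $a^0,\dots,a^{r+1}$ be the sequence of Lemma 2.2 for the new face $(q,i)$, and let $a=a^l$ with $l\le r$. Then $a^{l+1}$ is the point with the smallest $j$-th component in*
$$\{c\in C_k(a)\cup\{\pi_j(a)\}:\ c_i<q_i\}.$$

*Proof.* A vector $[q_i,x,a_k]$ is free for $P$ if and only if it is free for $P'$. By Lemma 2.2 for the new face, the largest such $x$ is $a^{l+1}_j$, and it exceeds $a_j$.

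Now $a\in P\cup\{d^k\}$ and $a_i<q_i$, so we can also apply Lemma 2.2 to the old face $(a,k)$. Its sequence starts with $\pi_i(a)$, continues through $C_k(a)$ and ends with $\pi_j(a)$. It increases in component $j$ and decreases in component $i$. Since $[q_i,x,a_k]$ is free for some $x>a_j$, the first element has $i$-th component greater than $q_i$. The largest free $x$ is then $c_j$, where $c$ is the first element with $c_i<q_i$. Hence $c_j=a^{l+1}_j$, that is, $c=a^{l+1}$. ∎

Given the first element $c$ of a run, its last element is also found in $O(\log N)$ time, provided that the points of $D$ are marked. It is the last element of $C_i(\pi_i(c))$ with $k$-th component above $q_k$, or the predecessor of the next marked element, whichever comes first. Since runs remain contiguous in $C'_i(q)$, alternating this step with Lemma 4.1 finds all runs in their new order.

### 4.3 Updating the volume

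**Lemma 4.2.** *Given $D$, the parents of $q$ and the runs, the increase of the hypervolume can be computed in $O((1+|D|+\rho_s)\log N)$ time.*

*Proof.* For a face $(b,3)$, let
$$F(b):=\{(w_1,w_2):\ w_1>b_1,\ w_2>b_2,\ (w_1,w_2,b_3)\text{ is free}\}.$$
A pair $(w_1,w_2)$ lies in $F(b)$ exactly when $b$ has the smallest third component among the points of $\bar P$ with $b_1<w_1$ and $b_2<w_2$. So the sets $F(b)$ partition $(0,M]^2$, and the free vectors above $F(b)$ are those with $w_3\le b_3$. With $Q:=(q_1,M]\times(q_2,M]$, the increase of the hypervolume is therefore
$$\sum_{b:\ b_3>q_3}(b_3-q_3)\operatorname{area}(F(b)\cap Q).\tag{10}$$

Any single term can be evaluated in $O(\log N)$ time. Indeed, by Lemma 2.2, $F(b)$ is bounded above by a decreasing step function. Two searches locate the first and last relevant step, and (9) accounts for the steps between them.

If the term of $b$ is nonzero, there is a free vector $(w_1,w_2,b_3)$ with $w_1>\max\{b_1,q_1\}$ and $w_2>\max\{b_2,q_2\}$. There are four cases.

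- If $b_1<q_1$ and $b_2<q_2$, then $b=\pi'_3(q)$.
- If $b_1>q_1$ and $b_2>q_2$, then $b\in D$.
- If $b_1<q_1$ and $b_2>q_2$, then $(w_1,b_2,b_3)$ is free. Hence $q<e_1(b)$ and $b\in C'_1(q)$.
- If $b_1>q_1$ and $b_2<q_2$, then $b\in C'_2(q)$ by symmetry.

The first two cases give at most $1+|D|$ terms, which we evaluate separately.

For the third case, let $p^1,\dots,p^r$ be a run in a list $C_1(c)$, sorted by increasing second component. For $l<r$ we claim that
$$F(p^l)\cap Q=(q_1,c_1]\times(p^l_2,p^{l+1}_2].$$
The rectangle is contained in the left-hand side because $(c_1,p^{l+1}_2,p^l_3)$ is free, $p^l_1<q_1$ and $p^l_2>q_2$. Conversely, let $w=(w_1,w_2,p^l_3)$ with $w_1>q_1$ and $w_2>p^l_2$. If $w_1>c_1$, then $c<w$. If $w_2>p^{l+1}_2$, then $p^{l+1}<w$. This proves the claim.

The terms of $p^1,\dots,p^{r-1}$ thus add up to
$$(c_1-q_1)\Big(\sum_{l<r}(p^{l+1}_2-p^l_2)\,p^l_3\;-\;q_3\,(p^r_2-p^1_2)\Big).$$
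This requires one evaluation of (9), and the term of $p^r$ is evaluated separately. Runs in the lists $C_2(c)$ are treated in the same way. ∎

### 4.4 The algorithm and its running time

**Algorithm 1: Insertion of a point $q$**

1. If $q$ is dominated by a point of $P$, stop.
2. Determine $D$ and the three parents of $q$ with the range trees. Mark the leaves of $D$.
3. For $i=1,2,3$, set $a:=\pi'_k(q)$ and repeat:
   - Compute the successor $c$ of $a$ by Lemma 4.1.
   - If $c=\pi'_j(q)$, leave the loop.
   - Record the run starting at $c$, and let $a$ be its last element.
4. Add (10) to the hypervolume, using Lemma 4.2.
5. Cut the runs and the points of $D$ out of their lists, and rejoin what remains of each list.
6. For $i=1,2,3$, concatenate the recorded runs to obtain $C'_i(q)$, and insert $q$ into the list of its $i$-parent.
7. Update the range trees.

**Theorem 4.3.** *Starting from the empty set, Algorithm 1 processes any online sequence of $N$ points satisfying Assumption 1.1(1) in $O(N\log^2N)$ total time and $O(N\log N)$ space. After each insertion, the exact hypervolume is available, and the upper bound and the neighbors of any box can be retrieved in $O(\log N)$ time. The statement on the hypervolume also holds if points have equal components.*

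*Proof.* Step 1 removes the points that violate Assumption 1.1(2). Steps 3 and 4 work on the old lists and are correct by Lemmas 4.1 and 4.2. Steps 5 and 6 produce the new lists by (4). Iteration $s$ takes
$$O\big((1+|D_s|)\log^2N+\rho_s\log N\big)$$
amortized time, and Theorem 3.3 bounds the sum.

If components coincide, we regard the later point as larger in every tied comparison. The algorithm branches only on comparisons of components, so it behaves as it would on the points $z^s+s\varepsilon(1,1,1)$ for all small $\varepsilon>0$. Each reported value is a polynomial in the components, and the hypervolume is continuous. Letting $\varepsilon\to0$ shows that the values are correct. ∎

**Remark 4.4.** For integer components that fit into a machine word, all numbers computed fit into a constant number of words. Theorem 4.3 therefore holds on the word RAM. It gives no polylogarithmic bound for an individual insertion or a short subsequence, and it does not allow insertions to be undone. It is thus compatible with the worst-case bound of Dallant and Iacono (2022). It does show that their amortized $\Omega(\sqrt N)$ bound cannot hold if amortized time means the total time of $N$ insertions into the empty set, divided by $N$.

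## 5 Consequences for four criteria

With four criteria there can be $\Theta(N^2)$ boxes. They can be listed by a sweep along the fourth component (Kaplan et al., 2008; Klamroth et al., 2015). Our results show that this sweep can be compressed. Call a set of upper bounds a *planar staircase* if two of the four components are constant on it.

**Corollary 5.1.** *Let $N$ points in $(0,M)^4$ be given, no two of which agree in a component. Their upper bounds can be partitioned into $O(N\log N)$ planar staircases. The number of upper bounds and the hypervolume can be computed in $O(N\log^2N)$ time. For the hypervolume, equal components are allowed.*

*Proof.* Sort the points by increasing fourth component, and insert their projections onto the first three components. Points rejected in Step 1 are dominated and can be omitted, so assume that there are none. Let $H_s$ be the three-dimensional hypervolume after iteration $s$, and set $z^{N+1}_4:=M$. The four-dimensional hypervolume is $\sum_sH_s\,(z^{s+1}_4-z^s_4)$, so Theorem 4.3 applies.

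A vector $(u,x)$ is free if and only if $u$ is free for the projections of the points with fourth component below $x$. The upper bounds are therefore of two kinds: the vectors $(u,M)$ with $u$ a box of the final decomposition, and the vectors $(u,z^s_4)$ with $u$ an old box that contains the projection $q$ of $z^s$ in iteration $s$. There are at most $2N+1$ of the first kind.

Let $\gamma_s:=\sum_i|C'_i(q)|$. Iteration $s$ creates $\gamma_s+3$ boxes and changes the number of boxes by $2-2|D_s|$. Hence exactly $\gamma_s+1+2|D_s|$ old boxes contain $q$. Storing subtree sizes in the lists makes $\gamma_s$ available, which gives the count.

A run of length $r$ in $C_i(b)$ has $r-1$ old boxes between its elements. They all contain $q$, and they give a planar staircase with constant components $i$ and $4$. No box arises in this way from two different faces: among the three points $b,a^l,a^{l+1}$ that supply its components, only $b$ is the smallest in two components. So the runs account for $\gamma_s-\rho_s$ boxes. We treat each of the remaining $\rho_s+1+2|D_s|$ boxes, and each upper bound of the first kind, as a staircase of its own. By Theorem 3.3, the total number of staircases is $O(N\log N)$. ∎

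## 6 Conclusion

Inserting $N$ points into a tricriteria search region may create quadratically many boxes, but the worst-case number of new pairs of neighbors is $\Theta(N\log N)$. The reason is that an insertion acts as a path compression on the parents of the known points. Moving whole runs at once therefore maintains the decomposition and its volume in $O(\log^2N)$ amortized time per point.

The bound on the number of changes is tight. The running time is within one logarithmic factor of the $\Omega(N\log N)$ lower bound of Beume et al. (2009) for algebraic decision trees, and it remains open whether this factor can be removed. The algorithm has not been implemented, so its practical performance remains to be tested.

## References

Allen, B., Munro, I. (1978). Self-organizing binary search trees. *J. ACM* 25.

Allen, S. R., Barba, L., Iacono, J., Langerman, S. (2017). Incremental Voronoi diagrams. *Discrete Comput. Geom.* 58. arXiv:1603.08485.

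Aronov, B., Bose, P., Demaine, E. D., Gudmundsson, J., Iacono, J., Langerman, S., Smid, M. (2018). Data structures for halfplane proximity queries and incremental Voronoi diagrams. *Algorithmica* 80.

Beume, N., Fonseca, C. M., López-Ibáñez, M., Paquete, L., Vahrenhold, J. (2009). On the complexity of computing the hypervolume indicator. *IEEE Trans. Evol. Comput.* 13.

Chan, T. M. (2003). Semi-online maintenance of geometric optima and measures. *SIAM J. Comput.* 32.

Chan, T. M. (2013). Klee's measure problem made easy. *Proc. FOCS 2013*.

Chan, T. M. (2020). Dynamic geometric data structures via shallow cuttings. *Discrete Comput. Geom.* 64.

Dächert, K., Klamroth, K. (2015). A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *J. Global Optim.* 61. arXiv:1305.5266.

Dächert, K., Klamroth, K., Lacour, R., Vanderpooten, D. (2017). Efficient computation of the search region in multi-objective optimization. *European J. Oper. Res.* 260.

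Dallant, J., Iacono, J. (2022). Conditional lower bounds for dynamic geometric measure problems. *Proc. ESA 2022*. arXiv:2112.10095.

Emmerich, M. T. M. (2026). On the arithmetic complexity of hypervolume indicator computation and Klee's measure problem: lower bounds via reduction from the permanent. arXiv:2612.01636.

Felsner, S., Zickfeld, F. (2008). Schnyder woods and orthogonal surfaces. *Discrete Comput. Geom.* 40.

Guerreiro, A. P., Fonseca, C. M. (2018). Computing and updating hypervolume contributions in up to four dimensions. *IEEE Trans. Evol. Comput.* 22.

Kaplan, H., Rubin, N., Sharir, M., Verbin, E. (2008). Efficient colored orthogonal range counting. *SIAM J. Comput.* 38.

Klamroth, K., Lacour, R., Vanderpooten, D. (2015). On the representation of the search region in multi-objective optimization. *European J. Oper. Res.* 245. arXiv:1502.06111.

Lacour, R., Klamroth, K., Fonseca, C. M. (2017). A box decomposition algorithm to compute the hypervolume indicator. *Comput. Oper. Res.* 79. arXiv:1510.01963.

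Miller, E. (2002). Planar graphs as minimal resolutions of trivariate monomial ideals. *Doc. Math.* 7.

Tarjan, R. E., van Leeuwen, J. (1984). Worst-case analysis of set union algorithms. *J. ACM* 31.

Wilber, R. (1989). Lower bounds for accessing binary search trees with rotations. *SIAM J. Comput.* 18.

Willard, D. E., Lueker, G. S. (1985). Adding range restriction capability to dynamic data structures. *J. ACM* 32.
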